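# Preserving Controlled Invariant Sets of Control-Affine Systems with Few Input Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely the inputs of a discrete-time control-affine system must be sampled to preserve a near-maximal controlled invariant set (CIS). Standard guarantees charge rounding errors their worst-case ($\ell^1$) gain. We show that nonlinear feedback pays essentially only their mean-square gain, while meeting hard constraints forever.

For a stabilizable linear system whose state and input are bounded by $p$ symmetric linear constraints, every input grid of spacing $\Delta$ preserves the maximal CIS scaled by $1-O(\gamma\Delta\sqrt{\log p})$, where $\gamma$ is given by a semidefinite program. The same program determines the largest channel-by-channel input error that a CIS can tolerate, within a factor $O(\sqrt{\log p})$ whose order cannot be improved. For $C^2$ nonlinear systems with uniformly stabilizable linearizations, a similar bound on the required constraint tightening holds to first order in $\Delta$.

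Finally, consider an equilibrium whose linearization is stabilizable through one input direction, and let $M$ be the product of the moduli of its unstable eigenvalues. In every dimension, the least number of fixed input values that admit a robust CIS arbitrarily near the equilibrium lies between $M$ and $5.02M$.

## I. Introduction

A controller can enforce a constraint forever exactly when the state starts in a *controlled invariant set* (CIS) that respects the constraint [1]. The size of the largest such set depends on which inputs are available. Both digital actuators and numerical synthesis methods often restrict the inputs to a finite list.

For nonlinear systems, the interval method of Li and Liu [2] treats finitely many sampled inputs as the modes of a switched system. Brown, Khajenejad, Yong and Martínez [3] avoid sampling. They observe that the input of a control-affine system acts on a small box as a translation, and they compute whole sets of safe inputs. In their pendulum experiment, ten samples retain 59.8% of the region of interest, while a thousand samples or a continuum retain 97.9%. This raises the question of how much is lost by sampling itself, or, in their terms, how wide the sets of safe inputs can be kept on a near-maximal CIS.

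For linear systems, the usual answer is to round a linear control law and treat the error as a bounded disturbance [4], [5]. The resulting guarantees involve $\ell^1$ norms of impulse responses. Nonlinear feedback is known to match such guarantees [6] and sometimes to improve on them [7]. Modeling the error as white noise leads to $\ell^2$ norms, which can be far smaller, but that model says nothing about hard constraints.

A related line of work concerns data rates. Let $M$ be the product of the moduli of the unstable eigenvalues. Invariance requires at least $M$ symbols per step [8], and for linear systems $\lfloor M\rfloor+1$ symbols suffice if their meaning may change with time [9]. Less is known when the input values themselves are fixed. Logarithmic quantizers [10] are also governed by $M$, but truncating them to finitely many values costs a system-dependent factor. Two values suffice for integrator chains [11]. They also give an invariant set with interior for controllable single-input systems of order $n$ with only unstable eigenvalues and $M\le 2^{1/n}$ [12]. Small input alphabets have recently been sought numerically [13].

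This paper shows that the white-noise prediction can be achieved with hard guarantees:

- Theorem 1 treats $C^2$ nonlinear systems with uniformly stabilizable linearizations. To first order in the spacing, it bounds the cost of sampling by $\ell^2$ gains.
- Theorem 2 treats stabilizable linear systems with bounded symmetric polyhedral constraints. It removes the higher-order term and gives a converse for each system.
- Theorem 3 shows that $5.02M$ fixed input values suffice near an equilibrium whose linearization is stabilizable through one input direction. Two values suffice if $M\le1.002$. To our knowledge, no bound by an absolute multiple of $M$ was known.

We also give linear systems on which nonlinear feedback tolerates actuator errors larger, by a factor of order $\sqrt{n/\log n}$, than any linear time-invariant controller does.

The main tool, Lemma 1, combines the chord induction of Banaszczyk and Szarek [14] with ideas from recent work on the Komlós problem. Directional variation, rearrangement and the squared-cosine density come from Guo, Fang and Lu [15]. Carrying a mean through the induction in extra coordinates comes from Karingula and Lovett [16]. These two preprints are cited from memory, and everything needed from them is proved below. They choose signs for a fixed list of vectors. In a feedback loop each rounding error shifts the later rounding problems, so we need a whole interval of acceptable choices at every step.

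### A. Notation

We write $\|\cdot\|$ for the $\infty$-norm, $\|\cdot\|_2$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. The closed $\infty$-norm ball of radius $r$ is $\mathcal B_r$. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference, and $|E|$ is the Lebesgue measure of $E$. The $j$th coordinate vector is $\mathbf 1_j$. A *unit triangular* matrix is lower triangular with ones on the diagonal. Logarithms are natural.

## II. Preliminaries

This section describes sets whose points can be rounded one coordinate at a time.

**Definition 1.** A *$\Delta$-grid* in $\mathbb R^T$ is a product of $T$ subsets of $\mathbb R$, each of which meets every closed interval of length $\Delta$.

**Definition 2.** A set $S\subseteq\mathbb R^T$ is *$\Delta$-thick* if there are closed intervals
$$J_1,\quad J_2(t_1),\quad\dots,\quad J_T(t_1,\dots,t_{T-1})$$
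of length $\Delta$ such that $S$ contains every $t$ with $t_j\in J_j(t_1,\dots,t_{j-1})$ for all $j$. *Thick* means $1$-thick, and the one-point set $\mathbb R^0$ is thick.

A $\Delta$-thick set meets every $\Delta$-grid. Its supersets are $\Delta$-thick, and so are its images under maps $t\mapsto c+Lt$ with $L$ unit triangular.

The *derived set* $S'\subseteq\mathbb R^{T-1}$ consists of those $e$ whose fiber $\{t:(e,t)\in S\}$ contains a closed interval of length one. A set is thick if and only if its derived set is thick.

### A. Thick Sections of Convex Sets

**Lemma 1.** *Let $\rho$ be a bounded Borel probability density on $\mathbb R^T\times\mathbb R^d$ that vanishes outside a compact convex set $C$. Suppose that*
$$\|\rho(\cdot+h\mathbf 1_j)-\rho\|_1\le h\qquad\text{for all }h>0,\ 1\le j\le T.\tag{1}$$
*If $\bar\zeta$ is the mean of the last $d$ coordinates, then $\{e\in\mathbb R^T:(e,\bar\zeta)\in C\}$ is thick.*

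*Proof.* We use induction on $T$, for all $d$ at once. For $T=0$ the claim is that $C$ contains the mean of $\rho$, which holds by convexity.

Let $T\ge1$. Write points as $(e,t,\zeta)$ with $e\in\mathbb R^{T-1}$, and put $w=(e,\zeta)$. For $\theta>0$ let
$$E_{w,\theta}=\{t:\rho(e,t,\zeta)>\theta\},\qquad \ell(w,\theta)=|E_{w,\theta}|.$$
Rearrange the density along each fiber by setting
$$\rho^*(e,s,\zeta)=|\{\theta>0:0<s<\ell(w,\theta)\}|.$$
This is a bounded probability density with the same $w$-marginal as $\rho$. It vanishes outside the compact convex set
$$C^*=\{(e,s,\zeta):s\ge0,\ (e,t,\zeta)\in C\text{ and }(e,t+s,\zeta)\in C\text{ for some }t\}.$$
Integrating $|\ell(w,\theta)-\ell(w',\theta)|\le|E_{w,\theta}\triangle E_{w',\theta}|$ over $\theta$ and $w$, with $w'=w+h\mathbf 1_j$, shows that $\rho^*$ satisfies (1) for $j<T$.

We next show that the mean $\bar s$ of $s$ under $\rho^*$ is at least one. Let $E\subset\mathbb R$ be a bounded Borel set of positive measure, and let $J$ be a half-open interval of length $h$. From a point of $E\cap J$, move left in steps of $h$ until the next step would leave $E$. This defines an injective piecewise translation into $E\setminus(E+h)$. Therefore
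$$|E\triangle(E+h)|=2|E\setminus(E+h)|\ge2|E\cap J|.$$
Centering $J$ at a density point of $E$ gives $\liminf_{h\downarrow0}|E\triangle(E+h)|/h\ge2$.

Apply this to the sets $E_{w,\theta}$. By Fatou's lemma and (1) with $j=T$, the set $\{(w,\theta):\ell>0\}$ has measure at most $1/2$. The Cauchy–Schwarz inequality now gives
$$1=\Big(\iint\ell\,dw\,d\theta\Big)^2\le\frac12\iint\ell^2\,dw\,d\theta=\bar s.$$

Finally, apply the induction hypothesis to $\rho^*$, with $(s,\zeta)$ as the last $d+1$ coordinates. It shows that $\{e:(e,\bar s,\bar\zeta)\in C^*\}$ is thick. For each such $e$, the fiber $\{t:(e,t,\bar\zeta)\in C\}$ is a closed interval of length at least $\bar s\ge1$. So the section in the statement has a thick derived set. ∎

Suitable densities turn Lemma 1 into bounds that do not depend on the size of a matrix.

**Proposition 1.** *Let $Q$ be a matrix of full column rank. The set $\{e:\|Qe\|\le\beta\}$ is thick in each of the following cases.*

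1. *The columns have Euclidean norm at most $b$, and $\beta=\sqrt{2\pi}\,b$.*
2. *The rows and columns have Euclidean norms at most $a$ and $b$, respectively, and $\beta=3a\sqrt{\log(3+10b^2/a^2)}$.*
3. *Each column is within Euclidean distance $0.07$ of a coordinate vector, and $\beta=1.49$.*

*Proof.* The three densities are constructed in the Appendix. ∎

## III. Input Sampling Problem

Consider the system
$$x_{k+1}=f(x_k,u_k)\triangleq f_0(x_k)+g(x_k)u_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m.\tag{2}$$
The pair $z=(x,u)$ must remain in a compact set $Z=\{z:Hz\in Y\}$, where $H\in\mathbb R^{p\times(n+m)}$ has full column rank and $Y$ is compact. The tightened constraint set is
$$Z_s\triangleq\{z:Hz\in Y\ominus\mathcal B_s\}.$$
The setting of [3] corresponds to $H=I$ and $Y=\Omega\times\mathcal U$. Convexity of $Y$ is not assumed.

**Definition 3.** For $X\subseteq\mathbb R^n$ and $r\ge0$, the *safe inputs* at $x$ form the set
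$$\mathcal U_r(x,X)\triangleq\{u:(x,u)\in Z,\ \{f(x,u)\}\oplus\mathcal B_r\subseteq X\}.$$
The set $X$ is an *$r$-robust CIS with inputs in $V$* if $\mathcal U_r(x,X)$ meets $V$ for every $x\in X$. The union of all such sets is denoted by $I_r^\infty(Z,V)$. The maximal CIS is $I^\infty(Z)\triangleq I_0^\infty(Z,\mathbb R^m)$.

**Definition 4.** A set $X$ is *$(\Delta,r)$-tolerant* if $\mathcal U_r(x,X)$ is $\Delta$-thick for every $x\in X$.

A tolerant set satisfies
$$X\subseteq I_r^\infty(Z,V)\subseteq I^\infty(Z)\quad\text{for every $\Delta$-grid }V.\tag{3}$$
Selecting a safe sample at each state gives a memoryless, time-invariant controller. When $m=1$, tolerance means exactly that some feedback keeps $X$ robustly invariant under all actuator errors of size at most $\Delta/2$. When $m>1$, the channels are set in order, and each may react to the errors in the earlier ones.

**Assumption 1.** There is $\kappa\ge0$ such that, for all $z,z'\in Z$,
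$$\|f(z')-f(z)-Df(z)(z'-z)\|\le\kappa\|H(z'-z)\|^2.$$

This holds whenever $f_0$ and $g$ are $C^2$.

Along an infinite trajectory $\bar z_k=(\bar x_k,\bar u_k)$ in $Z$, write $[A_k\ B_k]=Df(\bar z_k)$. Given gains $F_k$ and unit triangular matrices $L_k$, define the error system
$$\xi_{k+1}=A_k\xi_k+B_k\nu_k+d_k,\qquad \nu_k=F_k\xi_k+L_ke_k,\qquad y_k=H\begin{bmatrix}\xi_k\\ \nu_k\end{bmatrix},\tag{4}$$
with $\xi_0=0$. Let $G$ be the infinite block lower triangular matrix that maps $e$ to $y$ when $d=0$.

**Assumption 2.** There are constants $a,b,\Lambda>0$ such that every infinite trajectory in $Z$ admits $F_k,L_k$ with the following properties:

1. the rows and columns of $G$ have $\ell^2$ norms at most $a$ and $b$, respectively;
2. $\sup_k\|y_k\|\le\Lambda\sup_k\|d_k\|$ when $e=0$.

**Remark 1.** The constant $a$ bounds the standard deviation of each output when $e$ is unit white noise, and $b^2$ bounds the energy of an impulse response. Assumption 2 holds if the linearization is controllable in a fixed number of steps along every infinite trajectory in $Z$. By compactness, the optimal costs with unit quadratic weights are then uniformly bounded. The optimal gains are therefore bounded and give uniform exponential decay.

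**Problem 1 (Cost of Input Sampling).** Determine how much of $I^\infty(Z)$ survives when the inputs are restricted to a $\Delta$-grid. Also determine how many fixed input values are needed for a robust CIS to exist near an equilibrium.

## IV. Controlled Invariance with Sampled Inputs

We first extend Proposition 1 to an infinite horizon. We then apply it to nonlinear systems, to linear systems, and to the number of input values.

### A. Rounding over an Infinite Horizon

Let $G^{[k]}$ be the part of $G$ that maps $(e_0,\dots,e_{k-1})$ to $(y_0,\dots,y_{k-1})$. Its diagonal blocks are injective, so it has full column rank.

Call $\beta$ a *rounding bound* for $G$ if $\{e:\|G^{[k]}e\|\le\beta\}$ is thick for every $k$. Under Assumption 2, Proposition 1 gives the rounding bound
$$\beta=\min\Big\{\sqrt{2\pi}\,b,\ \ 3a\sqrt{\log(3+10b^2/a^2)}\Big\}.\tag{5}$$

**Lemma 2.** *Let $\beta$ be a rounding bound for $G$, and let $\Delta>0$. There are nonempty sets $W_k\subseteq\mathbb R^{mk}$, $k\ge0$, such that every $e\in W_k$ satisfies $\|G^{[k]}e\|\le\beta\Delta$, and its set of extensions $\{e_k:(e,e_k)\in W_{k+1}\}$ is $\Delta$-thick.*

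*Proof.* By scaling, take $\Delta=1$. Let $S_k=\{e:\|G^{[k]}e\|\le\beta\}$. For $j\le mk$, let $S_{k,j}\subseteq\mathbb R^j$ be obtained from $S_k$ by taking the derived set $mk-j$ times.

The derived set of a compact convex $S\subset\mathbb R^T$ is a projection of $S\cap(S-\mathbf 1_T)$. Hence each $S_{k,j}$ is compact and convex. It is nonempty because $S_k$ is thick.

By causality, $S_{k+1}$ projects into $S_k$. This gives $S_{k+1,mk}\subseteq S_k$, and then $S_{k+1,j}\subseteq S_{k,j}$ for all $j\le mk$. So $S_{\infty,j}=\bigcap_{k\ge j/m}S_{k,j}$ is nonempty.

Over a point of $S_{\infty,j}$, the fibers of the sets $S_{k,j+1}$ are nested compact intervals of length at least one. Their intersection also has length at least one. The sets $W_k=S_{\infty,mk}$ therefore have the stated properties. ∎

### B. Near-Maximal Sets of Nonlinear Systems

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\beta$ be given by (5), or be any other common rounding bound for the matrices $G$. If $\Delta>0$ and $r,s\ge0$ satisfy*
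$$\beta\Delta+\Lambda(\kappa s^2+r)\le s,\tag{6}$$
*then some $(\Delta,r)$-tolerant set contains $I^\infty(Z_s)$. In particular, for every $\Delta$-grid $V$,*
$$I^\infty(Z_s)\subseteq I_r^\infty(Z,V)\subseteq I^\infty(Z).$$
*For small $\Delta$, one may take $r=\Delta^2$ and $s=\beta\Delta+O(\Delta^2)$.*

*Proof.* For each $x_0\in I^\infty(Z_s)$, fix an infinite trajectory $\bar z_k$ in $Z_s$ starting from $x_0$. Fix also the corresponding $F_k,L_k$ and the sets $W_k$ of Lemma 2. Consider finite runs from $x_0$ of the form
$$u_j=\bar u_j+F_j(x_j-\bar x_j)+L_je_j,\qquad x_{j+1}=f(x_j,u_j)+w_j,\qquad\|w_j\|\le r.$$
Call a run of length $k\ge0$ *good* if $(e_0,\dots,e_{k-1})\in W_k$ and $\|H(z_j-\bar z_j)\|\le s$ for all $j<k$. The latter condition implies $z_j\in Z$.

Let $X$ be the set of endpoints of all good runs, over all $x_0$. Runs of length zero show that $X\supseteq I^\infty(Z_s)$.

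Take a good run ending at $x_k$, and any $e_k$ that extends its error sequence into $W_{k+1}$. The differences $z_j-\bar z_j$ solve (4), where $d_j$ is the sum of $w_j$ and the linearization error. By Assumption 1, $\|d_j\|\le\kappa s^2+r$ for $j<k$. The output $y_k$ depends on no later $d_j$. Lemma 2 and Assumption 2 thus give
$$\|H(z_k-\bar z_k)\|\le\beta\Delta+\Lambda(\kappa s^2+r)\le s.$$
So $z_k\in Z$, and the extended run is good for every $w_k\in\mathcal B_r$. This means that $u_k\in\mathcal U_r(x_k,X)$.

The possible $e_k$ form a $\Delta$-thick set. Since $L_k$ is unit triangular, so do the resulting inputs $u_k$. Hence $X$ is tolerant, and (3) gives the inclusions.

Finally, $r=\Delta^2$ and $s=\beta\Delta+\Lambda(4\kappa\beta^2+1)\Delta^2$ satisfy (6) as soon as $s\le2\beta\Delta$. ∎

**Remark 2.** Rounding each channel to its nearest sample gives a bound of the same form, with $\beta$ replaced by half the supremum of the $\ell^1$ norms of the rows of $G$. In Theorem 1, a worst-case gain appears only in the second-order term. Since $r$ can be positive, the algorithm of [2], run on the sampled inputs at a sufficiently fine state precision, retains all of $I^\infty(Z_s)$.

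### C. A Two-Sided Bound for Linear Systems

Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and let $Z=\{z:\|Hz\|\le1\}$. Denote the rows of $H$ by $h_i^\top$. Define $\gamma>0$ by
$$\gamma^2\triangleq\min_{\Sigma,L}\ \max_{1\le i\le p}h_i^\top\Sigma h_i,\tag{7}$$
where $\Sigma$ is symmetric, $L$ is unit triangular, and
$$\Sigma\succeq\begin{bmatrix}0\\L\end{bmatrix}\begin{bmatrix}0\\L\end{bmatrix}^\top,\qquad [I\ \ 0]\,\Sigma\,[I\ \ 0]^\top=[A\ \ B]\,\Sigma\,[A\ \ B]^\top.\tag{8}$$

By a Schur complement, (7) is a semidefinite program. It is feasible: take $L=I$ and the stationary covariance of $(x,u)$ under a stabilizing gain with unit white input noise. The minimum is attained because $H$ is injective, which makes the sublevel sets compact.

**Theorem 2.** *In this setting, let $c_p=3\sqrt{\log(13p)}$.*

1. *If $c_p\gamma\Delta\le\varepsilon\le1$, then some $(\Delta,r)$-tolerant set contains $(1-\varepsilon)I^\infty(Z)$. Here $r\ge0$, and $r$ can be taken positive if $c_p\gamma\Delta<\varepsilon$.*
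2. *If a nonempty $(\Delta,0)$-tolerant set exists, then $\gamma\Delta\le2$.*

*Consequently, the supremum $\Delta^*$ of the spacings that admit a nonempty tolerant set satisfies*
$$\frac1{c_p\gamma}\le\Delta^*\le\frac2\gamma.$$

*Proof.* Let $(\Sigma,L)$ be optimal, and let $P$ be the upper left $n\times n$ block of $\Sigma$. By the first constraint in (8) and a Schur complement, there are $F$ and $D\succeq LL^\top\succ0$ such that
$$\Sigma=\begin{bmatrix}I\\F\end{bmatrix}P\begin{bmatrix}I\\F\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&D\end{bmatrix}.$$
With $A_F=A+BF$, the second constraint reads $P=A_FPA_F^\top+BDB^\top$.

Suppose that $w^*A_F=\lambda w^*$ with $w\ne0$ and $|\lambda|\ge1$. Then
$$w^*BDB^\top w=(1-|\lambda|^2)\,w^*Pw\le0.$$
This forces $w^*B=0$ and $w^*A=\lambda w^*$, contradicting stabilizability. So $A_F$ is stable, and $\Lambda$ is finite.

Put $\Gamma_0=\begin{bmatrix}0\\I\end{bmatrix}$ and $\Gamma_j=\begin{bmatrix}I\\F\end{bmatrix}A_F^{j-1}B$ for $j\ge1$. Solving the equation for $P$ gives
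$$\Sigma=\sum_{j\ge0}\Gamma_jD\Gamma_j^\top\succeq\sum_{j\ge0}\Gamma_jLL^\top\Gamma_j^\top.$$
Hence $\sum_j\|h_i^\top\Gamma_jL\|_2^2\le\gamma^2$ for each $i$. The blocks of $G$ are $H\Gamma_{k-j}L$, so Assumption 2 holds with $a=\gamma$ and $b=\sqrt p\,\gamma$. By (5), $\beta\le c_p\gamma$. Part 1 follows from Theorem 1 with $\kappa=0$ and $s=\varepsilon$, because $I^\infty(Z_\varepsilon)=(1-\varepsilon)I^\infty(Z)$.

For part 2, start at a point of the tolerant set. At each time $k$, set the input channels in order, choosing the left or right endpoint of each interval in Definition 2 according to independent fair signs. Let $\sigma_k\in\{\pm1\}^m$ collect these signs. Then $z_k\in Z$ for all $k$, and
$$\mathbb E\,\sigma_k\sigma_k^\top=I,\qquad \mathbb E\,z_k\sigma_k^\top=\frac\Delta2\begin{bmatrix}0\\L_k\end{bmatrix}$$
for some unit triangular $L_k$.

Average the second moment matrix of $(z_k,\sigma_k)$ over $0\le k<T$, and take a limit point as $T\to\infty$. The limit is positive semidefinite, and its blocks involving $\sigma$ have the form above. Let $\bar\Sigma$ be its $z$-block. Then $4\bar\Sigma/\Delta^2$ satisfies the first constraint in (8). It satisfies the second because $x_{k+1}=[A\ B]z_k$ and $x_k$ is bounded. Since $h_i^\top\bar\Sigma h_i\le1$ for all $i$, we obtain $\gamma^2\le4/\Delta^2$. ∎

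### D. The Least Number of Input Values

Let $f$ be $C^1$ near an equilibrium $(x^*,u^*)$, with linearization $(A,B)$. Put
$$M\triangleq\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}.$$
Let $N^*$ be the least $N$ with the following property: for every compact neighborhood $Z$ of $(x^*,u^*)$, there are $r>0$ and a set $V$ of at most $N$ inputs such that $I_r^\infty(Z,V)\neq\emptyset$.

**Theorem 3.** *Suppose that $(A,Bv)$ is stabilizable for some $v\in\mathbb R^m$. Then*
$$M\le N^*\le\sqrt{8\pi}\,M<5.02\,M.$$
*If $M\le1.002$, then $N^*\le2$. Both upper bounds hold with equally spaced inputs on a line.*

*Proof.* We begin with the upper bounds for the single-input linear system $(A,Bv)$. For a stabilizing gain $F$, the impulse response $q=(1,q_1,q_2,\dots)$ from $e$ to $\nu$ in (4) has transfer function
$$\frac{\det(\omega I-A)}{\det(\omega I-A-BvF)}.$$
We use the standard reflection of unstable poles (cf. [10]). For $0<\theta<1$, choose $F$ to keep the eigenvalues with $|\lambda|<1$ and to move every other eigenvalue $\lambda$ to $\theta/\bar\lambda$. On the circle $|\omega|=1$, the factor $|\omega-\lambda|/|\omega-\theta/\bar\lambda|$ behaves as follows.

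- If $|\lambda|>1$, it tends uniformly to $|\lambda|$ as $\theta\uparrow1$.
- If $|\lambda|=1$, it is at most $\theta^{-1/2}$, since $|\omega-\theta\lambda|^2=(1-\theta)^2+\theta|\omega-\lambda|^2$.

Parseval's identity gives $\limsup_{\theta\uparrow1}\|q\|_2\le M$. Let $H=\operatorname{diag}(\eta I,1)$. Choosing $\theta$ near one and then $\eta>0$ small makes the column norms of $G$ smaller than any prescribed number above $M$.

For $N=\lfloor\sqrt{8\pi}M\rfloor$, case 1 of Proposition 1 therefore gives a rounding bound $\beta<(N+1)/2$. If $M\le1.002$, then $M^2-1<0.07^2$. Each column of each $G^{[k]}$ has an entry equal to one, so case 3 gives such a bound with $N=2$.

Choose $s$ with $\beta<s<(N+1)/2$. Apply Theorem 1 with $Y=\mathcal B_s$, $\Delta=1$, $\kappa=0$ and a small $r>0$. It gives a bounded tolerant set $X$ containing $I^\infty(Z_s)=\{0\}$. The grid $\mathbb Z+(N+1)/2$ meets $[-s,s]$ in a set $V_0$ of at most $N$ points. So $X$ is an $r$-robust CIS with inputs in $V_0$.

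For the nonlinear system, use the set $x^*+\delta X$ and the inputs $u^*+\delta vV_0$. The linearization error on these sets is $o(\delta)$. For small $\delta$, they lie in any prescribed neighborhood and give a $(\delta r/2)$-robust CIS.

The lower bound is the usual volume argument (cf. [8]), which we include for completeness. Assume $M>1$. Split $x=(\xi,\zeta)$ so that $A=\operatorname{diag}(A_u,A_c)$, where $A_u$ carries the eigenvalues of modulus greater than one. Choose Euclidean coordinates in which
$$\|A_u\xi\|_2\ge\alpha\|\xi\|_2,\qquad\|A_c\zeta\|_2\le\alpha'\|\zeta\|_2,\qquad\alpha>\max\{1,\alpha'\}.$$
Fix $0<\eta<1$ with $\alpha-\eta\ge\alpha'+\eta$. Take $Z$ so small that, on $Z$, $f(x,u)-Ax$ is $\eta$-Lipschitz in $x$ for the norm $\max\{\|\xi\|_2,\|\zeta\|_2\}$.

Call a set a *graph* if any two of its points satisfy $\|\zeta-\zeta'\|_2\le\|\xi-\xi'\|_2$. Its *size* is the outer measure of its $\xi$-projection. Within $Z$, each map $f(\cdot,u)$ sends graphs to graphs. The induced map $\varphi$ between projections satisfies
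$$\|A_u^{-1}(\varphi(\xi)-\varphi(\xi'))\|_2\ge(1-\eta)\|\xi-\xi'\|_2,$$
so it multiplies size by at least $M(1-\eta)^n$.

A nonempty $r$-robust CIS with $r>0$ contains a ball, and hence a graph of positive size. With $N$ input values, one value is safe on a part having at least $1/N$ of that size. Map this part forward and repeat. The sizes remain bounded, so $N\ge M(1-\eta)^n$. Letting $\eta\downarrow0$ gives $N^*\ge M$. ∎

**Remark 3.** A suitable $v$ exists whenever $(A,B)$ is stabilizable and each eigenvalue with $|\lambda|\ge1$ has geometric multiplicity one. This covers all stabilizable single-input systems and generic multi-input systems. Some such condition is needed. For $x_{k+1}=x_k+u_k$ in $\mathbb R^n$ we have $M=1$, but any $n$ inputs lie in a closed half-space through the origin, so $N^*\ge n+1$.

## V. Examples and Comparisons

The pendulum of [3] satisfies Assumptions 1 and 2, since its linearization is controllable in two steps wherever $\cos x_1\ne0$. The advantage over $\ell^1$ estimates, however, appears in high dimension. We illustrate it on the single-input shift register
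$$x_k=(u_{k-1},\dots,u_{k-n}).\tag{9}$$

**Proposition 2.** *For each $n\ge2$ there is $\sigma\in\{\pm1\}^n$ with the following properties. Start (9) at the origin and impose $|u|\le1$ and $|\sigma^\top x|\le\sqrt n$.*

1. *A static nonlinear feedback meets the constraints under all actuator errors of size at most $\Delta/2$, with $\Delta=0.23$.*
2. *A linear time-invariant state feedback, even a dynamic one, can do so only if*
$$\Delta\le\frac{2\big(1+\sqrt{2\log(2n)}\big)}{\sqrt n}.$$

*Proof.* Let $H$ have the rows $u$, $\sigma^\top x/\sqrt n$, and $x_i/\sqrt n$ for $1\le i\le n$. With $F=0$, the columns of $G$ have norm $\sqrt3$. Since $0.23\sqrt{6\pi}<1$, Theorem 1 with $Y=\mathcal B_1$ and $s=1$ proves part 1 for every $\sigma$.

For part 2, let $C_j=\sum_{k=j+1}^n\sigma_k\sigma_{k-j}$. For uniformly random $\sigma$ and fixed $j\ge1$, the summands are independent fair signs. Hoeffding's inequality and a union bound give a $\sigma$ with $|C_j|\le\sqrt{2n\log(2n)}$ for all $1\le j<n$.

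Under a linear controller, the applied input is the convolution of the error with a sequence $q$ having $q_0=1$. The constraints require $\|q\|_1\le2/\Delta$ and $\|\sigma*q\|_1\le2\sqrt n/\Delta$. Hence
$$\frac{2\sqrt n}\Delta\ge\sum_{k=1}^n\sigma_k(\sigma*q)_k=n+\sum_{j=1}^{n-1}q_jC_j\ge n-\frac2\Delta\sqrt{2n\log(2n)},$$
which rearranges to the claim. ∎

**Proposition 3.** *The factor $c_p$ in Theorem 2 cannot be replaced by one of order $o(\sqrt{\log p})$.*

*Proof.* Impose on (9) the constraints $|u|\le1$ and $|\sigma^\top x|\le\sqrt n$ for all $\sigma\in\{\pm1\}^n$. Then $p=2^n+1$, and $\Sigma=I$ is optimal in (7), with $\gamma=1$.

Every input in the grid $\Delta(\mathbb Z+\frac12)$ has modulus at least $\Delta/2$. After $n$ steps, $\max_\sigma\sigma^\top x\ge n\Delta/2$. Therefore $\Delta^*\le2/\sqrt n$. ∎

Table I compares bounds on the number of input values for single-input linear systems. The $\ell^1$ analysis of a rounded linear law certifies $N$ equally spaced values when $N+1>\|q\|_1$. Minimizing $\|q\|_1/M$ is the extremal problem behind Schäffer's conjecture, and its worst-case value is of order $\sqrt n$ (see [17] and the references there).

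| Method | Fixed input values | Number per step |
|---|---|---|
| Time-varying coding [9] | No | $\lfloor M\rfloor+1$ |
| Rounded linear law, $\ell^1$ analysis | Yes | Order $\sqrt n\,M$ in the worst case |
| [12], only unstable eigenvalues | Yes | $2$ if $M\le2^{1/n}$ |
| Theorem 3 | Yes | At most $5.02M$, and $2$ if $M\le1.002$ |

*Table I. Bounds on the number of input values. The result of [12] gives an invariant set with nonempty interior, while Theorem 3 also gives a robustness margin.*

## VI. Conclusion

We bounded the cost of sampling the inputs of a CIS by mean-square gains. For stabilizable linear systems with bounded symmetric polyhedral constraints, one semidefinite program determines the tolerable spacing within a factor $O(\sqrt{\log p})$. For smooth nonlinear systems with uniformly stabilizable linearizations, the bound on the loss holds to first order. The same argument shows that fixed input values come within $2.33$ bits of the data-rate bound in every dimension, provided that one input direction stabilizes the linearization.

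Two questions remain open. Our proofs establish that the feedback laws exist, but give no polynomial-time way to evaluate them. We also do not know whether $\lfloor M\rfloor+1$ fixed values always suffice under the hypothesis of Theorem 3.

## Appendix

### A. Proof of Proposition 1

For a compactly supported $C^1$ density, (1) follows from $\|\partial_j\rho\|_1\le1$.

In cases 1 and 3 we construct an even density $\rho_0$ on the cube $\{y:\|y\|\le\beta\}$ such that $\|\partial_q\rho_0\|_1\le1$ for every column $q$ of $Q$. This suffices. Indeed, complete $Q$ to an invertible matrix $[Q\ \tilde Q]$ and change variables by $y=Qe+\tilde Q\zeta$. Then $\bar\zeta=0$, and Lemma 1 gives the claim.

*Case 1.* Take $\rho_0(y)=\prod_i\beta^{-1}\cos^2(\pi y_i/2\beta)$ on the cube. Then
$$\|\partial_q\rho_0\|_1=\frac\pi\beta\,\mathbb E\Big|\sum_iq_it_i\Big|,\qquad t_i=\tan\frac{\pi y_i}{2\beta}.$$
The $t_i$ are independent with density $\frac2\pi(1+t^2)^{-2}$, a rescaled Student law. They can thus be represented as $g_i/\sqrt{v_i}$, where the $g_i$ are standard normal, the $v_i$ are chi-square with three degrees of freedom, and all are independent. Since $\mathbb E\,v_i^{-1}=1$, conditioning on the $v_i$ gives
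$$\mathbb E\Big|\sum_iq_it_i\Big|=\sqrt{\frac2\pi}\ \mathbb E\Big(\sum_i\frac{q_i^2}{v_i}\Big)^{1/2}\le\sqrt{\frac2\pi}\,\|q\|_2.$$
Hence $\|\partial_q\rho_0\|_1\le\sqrt{2\pi}\,b/\beta=1$.

The other two cases use the even, log-concave cutoff
$$\chi(y)=\begin{cases}1,&|y|\le R,\\ \cos\dfrac{\pi(|y|-R)}{2\tau},&R<|y|<R+\tau,\\ 0,&|y|\ge R+\tau.\end{cases}$$
Its square has a Lipschitz derivative.

*Case 2.* Set $\tau=a$ and $R=2a\sqrt{\log(3+10b^2/a^2)}$. Then $\tau\le R$ and $R+\tau\le\beta$. Discard any zero rows of $Q$, write $y=Qe$, and take
$$\rho(e)\propto\exp(-\|e\|_2^2/4)\prod_i\chi(y_i)^2.$$
Where $\rho>0$, let $\Phi=-\log\rho$ and $\psi=-2\log\chi$. Then $\partial_j^2\rho=((\partial_j\Phi)^2-\partial_j^2\Phi)\rho$ almost everywhere there, and both terms are bounded. Since $\partial_j\rho$ is Lipschitz and compactly supported, $\int\partial_j^2\rho=0$. Therefore
$$\|\partial_j\rho\|_1^2\le\mathbb E(\partial_j\Phi)^2=\mathbb E\,\partial_j^2\Phi=\frac12+\sum_iQ_{ij}^2\,\mathbb E\,\psi''(y_i).\tag{10}$$

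Marginals of log-concave functions are log-concave [18], and an even log-concave function on $\mathbb R$ is nonincreasing on $[0,\infty)$. Integrate $\rho$ over the directions orthogonal to the $i$th row of $Q$. Since this row has norm at most $a$, the density of $y_i$ can be written as
$$\chi(y)^2\exp(-y^2/4a^2)\,h(y),$$
with $h$ even and nonincreasing on $[0,\infty)$.

The product $\psi''\chi^2$ equals $\pi^2/2\tau^2$ for $R<|y|<R+\tau$, and vanishes for $|y|<R$. Shifting $[R,R+\tau]$ to $[0,\tau]$, where $\chi=1$, gives
$$\mathbb E\,\psi''(y_i)=\frac{\pi^2}{2\tau^2}\cdot2\int_R^{R+\tau}\exp(-y^2/4a^2)\,h(y)\,dy\le\frac{\pi^2}{2a^2}\exp(-R^2/4a^2)\le\frac{\pi^2}{20b^2}.$$
So the right side of (10) is at most $\frac12+\frac{\pi^2}{20}<1$. Lemma 1 with $d=0$ gives the claim.

*Case 3.* Set $R=1.15$ and $\tau=0.34$, so that $R+\tau=1.49$. Let $\rho_0$ be the product of copies of the density $\phi=\chi^2/(2R+\tau)$. Direct integration gives
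$$\int|\phi'|=\frac2{2R+\tau}<0.76,\qquad\int_{\phi>0}\frac{(\phi')^2}\phi=\frac{\pi^2}{\tau(2R+\tau)}<11.$$
The variables $\phi'(y_i)/\phi(y_i)$ are independent and centered. For a column $q=\mathbf 1_i+w$ with $\|w\|_2\le0.07$, it follows that
$$\|\partial_q\rho_0\|_1\le0.76+0.07\sqrt{11}<1.\qquad∎$$
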